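# VARIANCE UPDATING IN FULLY SEQUENTIAL SELECTION AMONG NORMAL ALTERNATIVES COSTS EXACTLY TWO DEGREES OF FREEDOM AT SMALL PAIRWISE ERROR RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classical fully sequential selection procedures freeze their variance estimates after a first stage in order to remain valid in finite time. The variance-updating procedure KN++ has only been justified asymptotically. We show that KN++ is not finite-time valid, even for i.i.d. normal observations: in a slippage configuration with unequal variances, its probability of correct selection tends to zero as the number $k$ of alternatives grows. We then find the smallest repair. If the pairwise error rate $\alpha/(k-1)$ is below an absolute constant, subtracting two from the degrees of freedom restores the exact $1-\alpha$ guarantee for all variances and correlations, and no smaller deduction does so. A larger absolute deduction works for all $k$ and all $\alpha\le1/6$. The same corrections yield a variance-updating procedure with the probably approximately correct guarantee. The absolute constants are shown to exist but are not evaluated.

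## 1 INTRODUCTION

A ranking-and-selection procedure samples $k$ simulated alternatives and tries to return the one with the largest mean; see Hong et al. (2021) for a review. Under the indifference-zone (IZ) formulation of Bechhofer (1954), its *probability of correct selection* (PCS) must be at least $1-\alpha$ whenever the best mean leads by $\delta$. The *probably approximately correct* (PAC) guarantee asks for an alternative within $\delta$ of the best under every configuration. Fully sequential procedures meet these requirements while discarding poor alternatives early, e.g., Paulson (1964) and the KN procedure of Kim and Nelson (2001) for the IZ guarantee, and Kao and Lai (1980) and Zhong and Hong (2018) for the PAC guarantee.

Unknown variances are usually handled by the device of Stein (1945), which Hall (1962) and Paulson (1964) carried over to sequential tests. The variances are estimated from the first $n_0$ observations and never revised. Zhong and Hong (2018, Section 3.1) point out that their procedure, like many others, cannot update them, because its validity rests on the independence between the variance estimates and the later sample means. The restriction is expensive for large problems. With $n_0$ fixed, the continuation regions widen like $k^{2/(n_0-1)}$, against $\log k$ for known variances.

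The obvious remedy is to replace $n_0$ by the current sample size $t$ everywhere. Applied to KN, this gives KN++ (Goldsman et al. 2002), which performs well in experiments (Malone et al. 2005; Branke et al. 2007). Its theoretical support is asymptotic, as $\delta\to0$ with $k$ fixed (Kim and Nelson 2006). Time-uniform $t$-bounds (Lai 1976; Jourdan et al. 2023; Wang and Ramdas 2025) do allow updating in finite time. However, they add terms that grow with $t$, so they do not recover the known-variance regions. To our knowledge, it has been open whether the classical regions stay valid under updating.

In this paper, we study that question for i.i.d. normal observations and $\alpha\le1/6$. We use $t-1-d$ degrees of freedom in the classical formula, so that $d=0$ is KN++, and obtain the following results.

- KN++ is invalid. For fixed $\alpha$ and $n_0$, its worst-case PCS under the IZ assumption tends to zero as $k\to\infty$.
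- With $d=2$, the IZ and PAC guarantees hold exactly, uniformly over covariance matrices, once $\alpha/(k-1)$ is below an absolute constant. This statement fails for every $d<2$, already at $k=2$.
- A larger absolute constant $d$ works for every $k$. No deduction is needed if $n_0\ge4$ and $\delta$ is below an absolute multiple of every pairwise standard deviation.

The closest precedent concerns fixed-width confidence intervals. Simons (1968) showed that finitely many extra observations give exact coverage for all variances at a given confidence level, and Woodroofe (1977) gave second-order expansions. Our change-of-measure and overshoot arguments follow nonlinear renewal theory (Lai and Siegmund 1977; Siegmund 1985). The new difficulty is to obtain an inequality with constant one that is uniform in the variance.

Section 2 gives the procedures and the main theorems. Section 3 proves the boundary-crossing inequality behind the positive results, and Section 4 proves the negative ones.

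## 2 PROCEDURES WITH VARIANCE UPDATING

Let $X_{i,\ell}$ be observation $\ell$ from alternative $i$, and let $\bar X_i(t)$ be the average of the first $t$ observations. Label the means so that $\mu_1\le\cdots\le\mu_k$. A procedure is $(\delta,\alpha)$-PAC if its selection $I$ always satisfies $\mathbb P(\mu_k-\mu_I\le\delta)\ge1-\alpha$.

**Assumption 1** (Unknown Variances and Correlations) The vectors $(X_{1,\ell},\ldots,X_{k,\ell})$, $\ell\ge1$, are i.i.d. multivariate normal, and $\sigma_{ij}^2=\mathrm{Var}(X_{i,\ell}-X_{j,\ell})>0$ for $i\ne j$.

Common random numbers are thus allowed. Define
$$Z_{ij}(t)=t\big(\bar X_i(t)-\bar X_j(t)\big),\qquad V_{ij}(t)=\sum_{\ell=1}^t\big(X_{i,\ell}-X_{j,\ell}-Z_{ij}(t)/t\big)^2 .$$
Throughout, $0<\alpha\le1/6$, $d\ge0$ is real, and $n_0>d+1$ is an integer. For $L\ge1$, let
$$\eta_t=\frac12\left[\exp\left(\frac{2L}{t-1-d}\right)-1\right].$$

### 2.1 An IZ Procedure

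**Procedure KN($d$)**

**Input:** $\alpha$, $\delta$, $d$ and $n_0$.

**Initialization:** Set $L=\log[(k-1)/(2\alpha)]$ and $t=n_0$. Take $n_0$ observations from every alternative.

**Screening:** Eliminate $i$ if some $j$ that was in contention at the start of this round satisfies
$$Z_{ji}(t)>\max\{0,\ \eta_tV_{ij}(t)/\delta-\delta t/2\}.$$

**Stopping Rule:** If one alternative remains, select it. Otherwise, sample each survivor once, increase $t$ by one, and return to **Screening**.

**Remark 1** KN(0) is KN++ for i.i.d. data with the Bonferroni split of $\alpha$. Freezing its term $\eta_tV_{ij}(t)$ at $t=n_0$ gives KN.

### 2.2 A PAC Procedure

The second procedure updates the variances in the open continuation regions of Zhong and Hong (2018). Its stopping rule, in the spirit of Kao and Lai (1980), ends the run once the leader is certified against all survivors.

**Procedure PAC($d$)**

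**Input:** $\alpha$, $\delta$, $d$, $n_0$ and $\lambda\in(0,\delta)$.

**Initialization:** Set $L=\log[(k-1)/\alpha]$, $\gamma=\delta-\lambda$ and $t=n_0$. Take $n_0$ observations from every alternative.

**Screening:** Let $a_{ij}(t)=\eta_tV_{ij}(t)/(2\gamma)$. Eliminate $i$ if $Z_{ji}(t)>a_{ij}(t)+\gamma t$ for some $j$ that was in contention at the start of this round.

**Stopping Rule:** Let $i$ be the survivor with the largest sample mean. Select it if $Z_{ij}(t)\ge a_{ij}(t)-\lambda t$ for every other survivor $j$. Otherwise, sample each survivor once, increase $t$ by one, and return to **Screening**.

### 2.3 Statistical Validity

**Theorem 1** There are absolute positive constants $\beta_0$, $d_0$ and $c_0$ with the following property. Suppose that Assumption 1 holds, $n_0\ge4$, and one of these conditions is met:

(a) $d\ge2$ and $\alpha/(k-1)\le\beta_0$;

(b) $d\ge d_0$;

(c) $\delta\le c_0\min_{i\ne j}\sigma_{ij}$.

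Then PAC($d$) is $(\delta,\alpha)$-PAC, and KN($d$) has PCS at least $1-\alpha$ whenever $\mu_k-\mu_{k-1}\ge\delta$.

**Theorem 2** Fix $\delta$, $d\in[0,2)$ and $n_0$, and let Assumption 1 hold.

(i) If $k=2$ and $\mu_2-\mu_1=\sigma_{12}=\delta$, then KN($d$) satisfies $(1-\mathrm{PCS})/\alpha\to\infty$ as $\alpha\to0$.

(ii) Let $d=0$ and fix $\alpha$. Let the alternatives be independent, with mean $\mu_k-\delta$ and standard deviation $\delta$ for $i<k$, and with standard deviation $\delta/k$ for alternative $k$. Then the PCS of KN(0) tends to zero as $k\to\infty$.

**Remark 2** The threshold $d=2$ is also sharp for the PAC procedure. For $k=2$ and $\lambda=\delta/2$, PAC($d$) selects as KN($d$) does at level $\alpha/2$. Its error probability is lower semicontinuous in the means. By part (i), for $d<2$ and small $\alpha$ it therefore exceeds $\alpha$ at a gap slightly above $\delta$.

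Theorem 1 rests on an inequality for a single comparison. Let $D_1,D_2,\ldots$ be i.i.d. $N(\mu,\sigma^2)$, with $Z_t=\sum_{\ell\le t}D_\ell$ and $V_t=\sum_{\ell\le t}(D_\ell-Z_t/t)^2$. For $\theta>0$, define two events:

- $\mathcal E_1$: $\theta Z_t+\theta^2t/2\ge\eta_tV_t$ for some $t\ge n_0$;
- $\mathcal E_2$: $Z_t\ge0$ at the first $t\ge n_0$ with $\theta|Z_t|+\theta^2t/2\ge\eta_tV_t$.

**Theorem 3** There are absolute constants $L_0$, $d_0$ and $c\in(0,1)$ such that, for $\mu\le-\theta$, $L\ge1$ and $n_0\ge4$,
$$\mathbb P(\mathcal E_1)\le e^{-L}\qquad\text{and}\qquad\mathbb P(\mathcal E_2)\le e^{-L}/2$$
in each of these cases: (a) $d\ge2$ and $L\ge L_0$; (b) $d\ge d_0$; (c) $\theta\le c\sigma$.

The right-hand sides are the known-variance bounds of Paulson (1964) and Fabian (1974).

*Proof of Theorem 1.* Take $\beta_0=e^{-L_0}/2$ and $c_0=c/2$. Both procedures terminate almost surely, since $\eta_tV_{ij}(t)\to L\sigma_{ij}^2$.

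If $i$ eliminates $k$ in KN($d$), then, up to a null set, $\mathcal E_2$ occurs for $D_\ell=X_{i,\ell}-X_{k,\ell}$ and $\theta=\delta$. Summing over $i<k$ bounds the error by $\alpha$.

For PAC($d$), take $\theta=2\gamma$ and assign one event to each $i<k$.

- If $\mu_k-\mu_i\le\delta$, use the event that $Z_{ik}(t)\ge a_{ik}(t)+\gamma t$ for some $t\ge n_0$. This is $\mathcal E_1$ for $D_\ell=X_{i,\ell}-X_{k,\ell}-2\gamma$.
- Otherwise, use the event that $Z_{ik}(t)\ge a_{ik}(t)-\lambda t$ for some $t\ge n_0$. This is $\mathcal E_1$ for $D_\ell=X_{i,\ell}-X_{k,\ell}+\lambda-\gamma$.

In both cases $\mathbb ED_\ell\le-\theta$, so the union of these events has probability at most $\alpha$. Outside it, $k$ is never eliminated, and no alternative more than $\delta$ below $k$ can satisfy the stopping rule. ∎

### 2.4 Efficiency

With frozen estimates, the sample variance is multiplied by $(n_0-1)\eta_{n_0}$, computed with $d=0$. For $k=10^4$, $\alpha=0.05$ and $n_0=10$, this multiplier is about $63.3$ in the PAC setting. With updating, it tends to the known-variance value $L\approx12.2$ for every fixed $d$. The following bound shows that the polynomial growth in $k$ disappears.

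**Proposition 1** Let $\bar\sigma=\max_{i\neq j}\sigma_{ij}$ and $t_1=\max\{n_0,\,2d+2,\,8L,\,8\bar\sigma^2L/(\lambda\gamma)\}$. Under Assumption 1, the last round $N$ of PAC($d$) satisfies $\mathbb EN\le t_1+2$.

*Proof.* For $t\ge t_1$ we have $\eta_t\le4L/t$. If all $V_{ij}(t)\le4\bar\sigma^2t$, then all $a_{ij}(t)\le\lambda t$ and the procedure stops. There are at most $e^{2L}\le e^{t/4}$ pairs, and Chernoff's bound gives $\mathbb P(\chi^2_{t-1}>4t)\le e^{-3t/4}$. Hence $\mathbb P(N>t)\le e^{-t/2}$, and summing proves the claim. ∎

## 3 THE BOUNDARY-CROSSING INEQUALITY

In this section we prove Theorem 3. The letters $C$ and $c'$ denote positive absolute constants that may change between occurrences, and $\phi$ is the standard normal density.

### 3.1 Reductions and Two Identities

Raising $\mu$ raises every $Z_t$ and leaves $V_t$ unchanged, so it enlarges both events. After scaling, we may take $\mu=-\theta$ and $\sigma=1$.

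Both probabilities are then nonincreasing in $d$ and $n_0$. This is clear for $\mathcal E_1$. For $\mathcal E_2$, we use a symmetry argument akin to that of Jennison et al. (1982). The stopping time is finite and invariant under $D\mapsto-D$. So $\mathbb P(\mathcal E_2)$ is the Bayes error of testing $\mu=\theta$ against $\mu=-\theta$, with equal prior weights, from the stopped data. Increasing $d$ or $n_0$ delays stopping, which cannot increase a Bayes error.

To treat the two events together, let $Y_t=Z_t$ for $\mathcal E_1$ and $Y_t=|Z_t|$ for $\mathcal E_2$. Define
$$A_t=\theta Y_t+\frac{\theta^2t}2,\qquad\zeta_t=\frac{Y_t}{\sqrt t},\qquad\omega_t=\frac{V_t+2A_t-t}{\sqrt t}.$$
When $A_t>0$, put
$$U_t=\frac{V_t}{V_t+2A_t},\qquad G_t=\frac{t-1-d}{2}\log\frac1{U_t},$$
and otherwise put $G_t=0$. Then $A_t\ge\eta_tV_t$ is equivalent to $G_t\ge L$. Let $\tau$ be the first $t\ge n_0$ at which this holds, and let $\Delta=G_\tau-L$ be the overshoot.

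For a condition $B$ on $(t,Y_t,V_t)$, let $B_t$ be the event that it holds at time $t$. Let $\rho(B)$ denote $e^L\mathbb P(\mathcal E_1\cap B_\tau)$ or $2e^L\mathbb P(\mathcal E_2\cap B_\tau)$, as appropriate, and write $\rho$ when no condition is imposed. We must show that $\rho\le1$. Since $Y_\tau=Z_\tau$ on either event,
$$\rho(B)\le2e^L\sum_{t\ge n_0}\mathbb P(G_t\ge L,\ B_t),\tag{1}$$
where the right side is computed with $Y=Z$.

**Lemma 1** Let $Y=Z$, $t>d+1$ and $g>0$. With $\chi\sim\chi^2_{t+1}$, set
$$u=e^{-2g/(t-1-d)},\qquad m=\frac{\sqrt t\,(1-u-\theta^2)}{2\theta},\qquad\omega=\frac{\chi-t}{\sqrt t},\qquad\zeta=m+\frac{(1-u)\omega}{2\theta}.$$
For every measurable $F\ge0$,
$$\mathbb E[F(\zeta_t,\omega_t);G_t\in dg]=e^{-g}\,u^{d/2}\,\frac{t-1}{t-1-d}\,\frac{\mathbb E[F(\zeta,\omega)\phi(\zeta)]}{\theta\sqrt t}\,dg.\tag{2}$$
Moreover, if $1-u\le K\theta$, then for every $p\ge0$,
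$$\mathbb E\big[(1+|\zeta|+|\omega|)^p\phi(\zeta)\big]\le C_{p,K}(1+m^2)^{-2}.\tag{3}$$

*Proof.* Let $f_\nu$ be the $\chi^2_\nu$ density. The variables $\zeta_t$ and $V_t$ are independent. Where $A_t>0$, their joint density is
$$\phi(\zeta_t)e^{-A_t}f_{t-1}(V_t)=\phi(\zeta_t)\,f_{t-1}(V_t+2A_t)\,U_t^{(t-3)/2}.$$
Change variables to $x=V_t+2A_t$ and $u=U_t$. The Jacobian is $x/(2\theta\sqrt t)$. Now use $xf_{t-1}(x)=(t-1)f_{t+1}(x)$ and $|du|=2u\,dg/(t-1-d)$ to obtain (2).

For (3), note that $1+m^2\le2(1+\zeta^2)(1+K^2\omega^2)$. Any polynomial times $\phi$ is bounded, and each moment of $\omega$ is bounded uniformly in $t$. ∎

Let $v=\max\{0,1-\theta^2\}$. When $\theta<1$, let $\mathbb Q$ be the law under which the $D_\ell$ are i.i.d. $N(0,v)$. Define
$$n=t-1,\qquad M_t=\frac{V_t}v-n,\qquad y_t=\frac v{U_t}-1=\frac{2\theta Y_t+\theta^2(1-M_t)}{n+M_t}.\tag{4}$$
Under $\mathbb Q$, $\tau$ is finite. By Helmert's transformation, $M_t$ is a random walk with $n$ steps, each distributed as $\chi_1^2-1$.

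**Lemma 2** If $\theta<1$, then $\rho(B)=\mathbb E_{\mathbb Q}[e^{\xi_\tau-\Delta};B_\tau]$, where
$$\xi_t=\frac12\log v+\frac d2\log U_t-\frac n2\big(y_t-\log(1+y_t)\big)-\frac{y_tM_t}2+\frac{\theta^2\zeta_t^2}{2v}.\tag{5}$$

*Proof.* When $Y_t=Z_t$ and $A_t>0$, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ at time $t$ is
$$-\frac t2\log v+A_t-\frac{\theta^2}{2v}(V_t+\zeta_t^2)=-\frac t2\log v+\frac{y_t(n+M_t)}2-\frac{\theta^2\zeta_t^2}{2v}=G_t-\xi_t.$$
Apply Wald's likelihood ratio identity. For $\mathcal E_2$, the symmetry of $\mathbb Q$ turns the restriction $Z_\tau\ge0$ into a factor $1/2$. ∎

### 3.2 Large Variances: Case (c)

We may take $d=0$ and $n_0=4$. It suffices to show that $\rho<1$ eventually along any sequence with $\theta\to0$ and $L\to L_\infty\in[1,\infty]$. We show that estimating the variance adds $o(\theta)$ to $\rho$, while the overshoot removes at least $c'\theta$. Let $B$ be the condition
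$$t>G_t\theta^{-3/2}\qquad\text{and}\qquad|\zeta_t|+|\omega_t|\le\theta^{-1/8}.$$

**Step 1: $\rho(B^c)=O(\theta^{3/2})$.** By (1), it is enough to bound the sum over $t$ of (2), restricted to $B^c$, by $C\theta^{3/2}e^{-g}dg$ for every $g\ge1$. Put $a=t(1-u)$ and $b=\theta^2t$, so that $m=(a-b)/(2\sqrt b)$.

First let $t>g\theta^{-3/2}$. Then $1-u\le3\theta^{3/2}$. By (3) with $p=32$, the coefficient of $e^{-g}dg$ is at most $C\theta^4b^{-1/2}(1+m^2)^{-1}$. In this range $g\le a\le3g$, and
$$\frac{\partial(a-b)}{\partial t}\le\frac12\Big(\frac{2g}{t-1}\Big)^2-\theta^2\le-\frac{\theta^2}2.$$
We sum $b^{-1/2}(1+m^2)^{-1}$ over three subranges.

- For $b<g/2$, there are at most $g/\theta^2$ terms, each at most $16/g$.
- For $g/2\le b\le6g$, the terms are at most $Cg^{-1/2}/(1+(a-b)^2/g)$, and the values $a-b$ are $\theta^2/2$-separated.
- For $b>6g$, the terms are at most $16b^{-3/2}$.

Each subrange gives $O(\theta^{-2})$, so these times contribute $O(\theta^2)$.

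Next let $4\le t\le g\theta^{-3/2}$. Since $1-e^{-x}\ge0.63\min\{1,x\}$, we have $a\ge\max\{1,\theta^{3/2}t\}$. Consequently $b\le a/16$ and $a^2/b\ge a^{7/6}/b\ge\theta^{-1/4}t^{1/6}$. With $X\sim N(b,4b)$, the coefficient in (2) for $F=1$ equals
$$\frac{2t}a\,\mathbb Ef_{t+1}(tX/a)\le t\,\mathbb E\min\{1,4X^+/a\}^{(t-1)/2}.$$
Here we used $f_{n+2}(x)\le\frac12\min\{1,ex/n\}^{n/2}$ for $x\ge0$. Splitting at $X=a/8$ bounds this by
$$Ct\,2^{-t/2}\,\mathbb E(X^+)^{3/2}+t\,\mathbb P(X>a/8)\le Ct\,2^{-t/2}(\theta t)^{3/2}+t\exp(-c'\theta^{-1/4}t^{1/6}).$$
The sum over $t$ is $O(\theta^{3/2})$.

**Step 2: the limit under $\mathbb Q$.** Let $t_*=2L/\theta^2$ and $\Gamma_t=A_t-\eta_tV_t$. By Donsker's theorem, $(Z_{\lfloor xt_*\rfloor},M_{\lfloor xt_*\rfloor})/\sqrt{t_*}$ converges to $(W_1(x),\sqrt2W_2(x))$, where $W_1$ and $W_2$ are independent Brownian motions. Let $W$ be $W_1$ or $|W_1|$, according to the choice of $Y$. On compact subsets of $(0,\infty)$,
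$$\Gamma_{\lfloor xt_*\rfloor}/L\ \Rightarrow\ \sqrt{2/L_\infty}\,W(x)+x-1.$$

Very early stopping is negligible. Indeed, $\eta_tV_t\ge LvJ$, where $J=\inf_{t\ge4}V_t/(vn)$ is almost surely positive and has a parameter-free law. Also, $\max_{t\le\varepsilon t_*}|A_t|/L$ has $L^2$ norm at most $\varepsilon+\sqrt{8\varepsilon}$. Hence $\mathbb Q(\tau\le\varepsilon t_*)\to0$ as $\varepsilon\to0$, uniformly along the sequence.

The limit process takes positive values immediately after its first zero $T$. Therefore
$$\big(\tau/t_*,\ \zeta_\tau,\ M_\tau/\sqrt\tau\big)\Rightarrow\big(T,\ W(T)/\sqrt T,\ M\big),\tag{6}$$
where $M\sim N(0,2)$ is independent of $W_1$. We also have
$$M_t=1+(\omega_t-2\theta\zeta_t)\sqrt t/v,\qquad G_t\le\tfrac n2(y_t+\theta^2/v)\quad\text{when }A_t>0.\tag{7}$$
By (4), (6) and (7), $\zeta_\tau$ and $\omega_\tau$ are tight and $G_\tau/\tau=O_p(\theta^2)$. Thus $\mathbb Q(B_\tau)\to1$.

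**Step 3: $\mathbb E_{\mathbb Q}[y_\tau M_\tau;B_\tau]=o(\theta)$.** On $B_\tau$, (4) and (7) give
$$|M_\tau|\le C\theta^{-1/8}\sqrt\tau\le(\tau-1)/2,\qquad|y_\tau|\le C\theta(1+|\zeta_\tau|)/\sqrt\tau.\tag{8}$$
By (4) and (6), $y_\tau M_\tau/\theta$ converges in law to the symmetric variable $2MW(T)/\sqrt T$. For uniform integrability, it suffices by (8) to bound $\mathbb E_{\mathbb Q}[\zeta_\tau^4+M_\tau^4/\tau^2;B_\tau]$.

Let $I_j=[2^jt_*,2^{j+1}t_*)$ for $j\in\mathbb Z$. Doob's inequality gives
$$\mathbb E_{\mathbb Q}\max_{t\in I_j}\big(\zeta_t^8+M_t^8/t^4\big)\le C.\tag{9}$$
We claim that $\mathbb Q(\tau\in I_j,B_\tau)\le C2^{-|j|}$.

For $j\le-3$, the inequality $G_\tau\ge L$ and (7) force $(\tau-1)y_\tau\ge L$. By (8), $1+|\zeta_\tau|\ge c'2^{|j|/2}$, and (9) applies.

For $j\ge4$, take $t=\lfloor2^{j-1}t_*\rfloor$. Then $\eta_t\le\theta^2/4$, so $\Gamma_t$ has mean at least $\theta^2t/4$ and variance at most $3\theta^2t$. Chebyshev's inequality gives $\mathbb Q(\tau>t)\le C2^{-j}$.

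The claim is trivial for the remaining $j$. Applying Cauchy–Schwarz with (9) and summing over $j$ gives the required moment bound.

**Step 4: $\mathbb Q(\Gamma_\tau\ge\theta)\ge c'$.** Let $t_0=\lceil L\theta^{-3/2}\rceil$, and let $\tau'$ be the first $t\ge t_0$ with $\Gamma_t\ge-3\theta$. Call $t\ge t_0$ *regular* if $|Z_t|\le t$ and $V_t\le2t$. With probability tending to one, every $t\ge t_0$ is regular and both $\tau$ and $\tau'$ exceed $t_0$. This follows from the strong law, Step 2 and $\Gamma_{t_0}/L\to-1$.

Suppose that $t-1$ is regular, and regard $\Gamma_t$ as a function of $x=D_t$. The recursion $V_t=V_{t-1}+\frac{t-1}t\big(x-\frac{Z_{t-1}}{t-1}\big)^2$ gives
$$\Gamma_t(x)=\Gamma_{t-1}+\theta(Y_t-Y_{t-1})-e_2x^2+e_1x+e_0,\tag{10}$$
where $e_2\ge0$ and $|e_0|+|e_1|+e_2\le C\theta^{3/2}$.

If also $\tau'\ge t$, then $\Gamma_t(0)<-2\theta$, and $\Gamma_t(x)$ grows at rate at most $2\theta$ as $x$ moves away from zero. On either half-line, the point $x_1$ nearest to zero with $\Gamma_t(x_1)\ge0$, if there is one, therefore has $|x_1|>1$. On the unit interval preceding it, $-2\theta\le\Gamma_t<0$. Because $v\le1$, this interval has at least as much $N(0,v)$ mass as the whole tail beyond $x_1$.

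Given the past, $\{\tau'=t,\Gamma_t<0\}$ is thus at least as likely as $\{\tau'=t,\Gamma_t\ge0\}$. Summing over $t$ yields $\mathbb Q(\Gamma_{\tau'}<0)\ge1/2-o(1)$. With conditional probability bounded below, the next observation has magnitude in $[5,6]$ and increases $Y$ by that amount. Outside the negligible events above, (10) then gives $\tau=\tau'+1$ and $\Gamma_\tau\ge\theta$.

**Step 5: conclusion.** On $B_\tau\cap\{\Gamma_\tau\ge\theta\}$,
$$\Delta=\frac{\tau-1}2\log\Big(1+\frac{2\Gamma_\tau}{(1+2\eta_\tau)V_\tau}\Big)\ge\frac\theta8.$$
On $B_\tau$, (5) and (8) give $\xi_\tau\le-y_\tau M_\tau/2+\theta^{7/4}$ and $|y_\tau M_\tau|\le C\theta^{3/4}$. Hence
$$e^{\xi_\tau-\Delta}\le1-y_\tau M_\tau/2+C\theta^{3/2}-(1-e^{-\Delta})/2.$$
Lemma 2 and Steps 1–4 now give $\rho\le1-c'\theta+o(\theta)$. This proves case (c) and fixes the constant $c$.

### 3.3 The Remaining Variances: Cases (a) and (b)

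We may now assume $\theta\ge c$. Let $H_t=\zeta_t^2+t(U_t-v)^2$ and $\Lambda=\log(1/v)\in[c^2,\infty]$.

**Lemma 3** If $d=2$, $Y=Z$ and $g\ge1$, then
$$\sum_{t\ge4}\mathbb E[1+H_t;G_t\in dg]\le Ce^{-g}\Big(\frac1\Lambda+\frac1{\log(4g)}\Big)dg.$$
Also, the term with index $t$ is at most $Ce^{-g}e^{-2g/(t-3)}dg$.

*Proof.* Write $j=t-3$ and $u_j=e^{-2g/j}$. Checking $\theta\le1$ and $\theta>1$ separately gives $t(u_j-v)^2\le4m^2$. By Lemma 1, the term with index $t$ is therefore at most $Ce^{-g}K_j\,dg$, where
$$K_j=\frac{u_j}{\sqrt j\,\big(1+j(u_j-v)^2\big)}.$$
This proves the second assertion. Let $\kappa=c^2/2$.

Consider the indices with $|u_j-v|\le\kappa u_j$. They satisfy $v/2\le u_j\le2v$ and $\Lambda/2\le\log(1/u_j)\le2\Lambda$. So they lie in $[N,4N]$, where $N=g/\Lambda$, and $N\ge1/4$ if any exist. Furthermore,
$$u_{j+1}-u_j\ge\frac{u_j\log(1/u_j)}{j+1}\ge\frac{c'v\Lambda}N.$$
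Their total is thus at most $CvN^{-1/2}\big(1+\sqrt N/(v\Lambda)\big)\le C/\Lambda$.

For the other indices, $K_j\le\kappa^{-2}j^{-1}\min\{w_j,1/w_j\}$ with $w_j=\sqrt j\,u_j$. Let $j_*$ solve $j_*\log j_*=4g$, and put $a_*=\frac12\log j_*\ge\frac14\log(4g)$. Then
$$\log w_j=\tfrac12\log(j/j_*)+a_*(1-j_*/j),$$
and both summands have the sign of $j-j_*$. Comparison with an integral on either side of $j_*$, with $z=j_*/j$, bounds their total by
$$\frac C{j_*}+C\int_0^\infty z^{-1/2}e^{-a_*|1-z|}dz\le\frac C{a_*}.\qquad∎$$

*Proof of case (b).* Let $d>2$, and write $G_t^{(2)}$ for the statistic with deduction two. A crossing at time $t>d+1$ implies
$$G^{(2)}_t\ge L+\tfrac{d-2}2\log(1/U_t).$$
If $U_t\le1-c^2/2$, then $G_t^{(2)}\ge L+(d-2)c^2/4$. Otherwise $H_t\ge dc^4/4$. By (1) and Lemma 3, $\rho\le Ce^{-(d-2)c^2/4}+C/d$. This is below one once $d$ exceeds an absolute constant. ∎

*Proof of case (a).* Take $d=2$ and $n_0=4$. It suffices to show that $\limsup\rho<1$ along any sequence with $L\to\infty$ and $v$ convergent. If $v\to0$, then (1) and Lemma 3 give $\rho\to0$.

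Suppose that the limit of $v$ is positive. In limiting expressions, we write $v$ and $\theta$ for their limits. Realize the observations under $\mathbb Q$ as $\sqrt v$ times a fixed standard normal sequence. Almost surely, $U_t-v\to0$ as $t\to\infty$, uniformly along the parameter sequence, and each fixed $G_t$ stays bounded. Hence $\tau/L\to2/\log(1/v)$. By Donsker's theorem,
$$\big(\zeta_\tau/\sqrt v,\ M_\tau/\sqrt\tau\big)\Rightarrow(S,M).$$
Here $S$ is a standard normal variable or its absolute value, and $M\sim N(0,2)$ is independent of $S$. With $w=2\theta\sqrt v\,S-\theta^2M$, (4) and (5) yield
$$\xi_\tau\Rightarrow\xi=\tfrac32\log v-\frac{w^2}4-\frac{wM}2+\frac{\theta^2S^2}2.$$
Since $w+M=2\theta\sqrt v\,S+vM$, integrating first over $M$ and then over $S$ gives
$$\mathbb Ee^\xi=v^{3/2}\cdot v^{-1}\cdot\mathbb Ee^{\theta^2S^2/2}=1.\tag{11}$$
For general $d$, the same calculation gives $v^{(d-2)/2}$. This is where the number two comes from.

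Fix $r>0$, and let $B$ be the condition that $H_t\le r$ and $t\ge t_r$. Choose the constant $t_r$ so large that $B$ implies $|y_t|\le c^2/2$. On $B$, both $\zeta_t$ and $\sqrt t\,y_t$ are bounded. So is $M_t/\sqrt t$, because (4) gives $M_t(\theta^2+y_t)=2\theta Y_t+\theta^2-ny_t$. Hence $\xi_\tau$ is bounded on $B_\tau$, and (11) implies
$$\limsup\mathbb E_{\mathbb Q}[e^{\xi_\tau};B_\tau]\le1.$$

By (1) and both parts of Lemma 3, $\rho(B^c)\le C/r+o(1)$ and $\rho(G_t<L+\varepsilon)\le C\varepsilon$. Since $e^{-\Delta}\le e^{-\varepsilon}+\varepsilon e^{-\Delta}\mathbf 1\{\Delta<\varepsilon\}$, Lemma 2 gives
$$\limsup\rho\le e^{-\varepsilon}+C\varepsilon^2+C/r.$$
Choosing $\varepsilon$ small and then $r$ large makes this less than one. Theorem 3 is proved. ∎

## 4 FAILURE OF SMALLER DEDUCTIONS

Both parts of Theorem 2 exploit a run of observations with a misleading mean and a very small sample variance. We scale so that $\delta=1$.

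### 4.1 Two Alternatives

*Proof of Theorem 2(i).* The error probability is $\mathbb P(\mathcal E_2)$ with $\theta=\sigma=1$, $\mu=-1$ and $e^{-L}=2\alpha$. Let $t_L$ solve $(t_L-1-d)\log t_L=4L$. For integers $t$ between $t_L(1-1/\log t_L)$ and $t_L$, define
$$F_t=\{0\le\zeta_t\le1,\ Z_t\ge0,\ L\le G_t\le L+1\}.$$
For large $L$ and $g\in[L,L+1]$, the quantity $u$ of Lemma 1 satisfies $c't^{-1/2}\le u\le t^{-1/2}$. Thus $m$ is bounded, and (2) and the central limit theorem give
$$\mathbb P(F_t)\ge c'e^{-L}t^{-1/2-d/4}.$$

Let $\Omega_t$ be the event that, for all $2\le s<t$,
$$s(V_t-V_s)\le K(t-s)V_s,\qquad|Z_s-sZ_t/t|\le K(t-s)\sqrt{V_t/t}.$$
Apply the strong law, forward and backward, to the observations and to the i.i.d. increments of $V$. It gives an absolute $K$ with $\mathbb P(\Omega_t)\ge1/2$ for all $t$. The event $\Omega_t$ is invariant under shifts and rescaling, so it is independent of $(Z_t,V_t)$ by Basu's theorem.

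On $F_t\cap\Omega_t$, we have $V_t/t\le6U_t\to0$. For large $L$ it follows that $|Z_s|\le Z_t+(t-s)/2$, and so $A_s\le A_t$. Therefore $1/U_s\le(V_t/V_s)/U_t$, and for $n_0\le s<t$,
$$2G_s\le2G_t-(t-s)\big(\log(1/U_t)-K\big)<2L.$$
The procedure thus stops exactly at time $t$ and selects incorrectly. Summing over these disjoint events gives
$$e^L\,\mathbb P(\mathcal E_2)\ge c'\,t_L^{(2-d)/4}/\log t_L\to\infty.\qquad∎$$

### 4.2 Many Alternatives

For large $k$, an alternative that would eliminate the best may itself be eliminated first. We account for this with a branching process.

*Proof of Theorem 2(ii).* Shift the means so that $\mu_k=1$ and all others are zero. Fix $T\ge n_0$, and generate the first $T$ observations of every alternative.

Call $\bar X_i(s)$ the *height* of $i$ at time $s$, and let $\mathbf e_i(s)\in\mathbb R^{s-1}$ be the Helmert contrasts of its first $s$ observations. Then $\mathbf e_i(s)$ is an initial segment of $\mathbf e_i(s+1)$, and $V_{ij}(s)=\|\mathbf e_i(s)-\mathbf e_j(s)\|^2$. For $i<k$, $\mathbf e_i(s)$ is standard normal and independent of $\bar X_i(s)$.

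Put $\varepsilon_s=(2\eta_s)^{-1/2}$. Then $k\varepsilon_s^{s-1}\to2\alpha$, and $\varepsilon_r/\varepsilon_s\to0$ for $r<s$. Say that $j$ *attacks* $i$ at time $s\in[n_0,T]$ if $\bar X_j(s)>\bar X_i(s)$ and
$$\|\mathbf e_j(s)-\mathbf e_i(s)\|^2<\varepsilon_s^2\,s\big(1+2(\bar X_j(s)-\bar X_i(s))\big).$$
An alternative survives round $t$ exactly when, for no $s\le t$, it is attacked at time $s$ by a survivor of round $s-1$.

We explore these dependencies, starting from $k$ with horizon $T$. For a discovered alternative and each $s$ up to its horizon, list the undiscovered alternatives that attack it at time $s$, and give them horizon $s-1$.

Suppose that the first $s$ observations of the target all converge to $h$. By the small-ball formula for a normal vector and dominated convergence, the heights of its attackers among $k-O(1)$ independent alternatives converge to a Poisson process on $(h,\infty)$ with intensity
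$$\kappa_s(h,h')=\frac{2\alpha\,[s(1+2(h'-h))/2]^{(s-1)/2}}{\Gamma((s+1)/2)}\,\sqrt s\,\phi(\sqrt s\,h'),$$
where $\Gamma(\cdot)$ is the gamma function. Given its height $h'$, an attacker has $\mathbf e_j(s)$ asymptotically uniform on a ball with radius of order $\varepsilon_s$ and center $o(1)$. Its first $s$ observations are therefore $h'+o(1)$, and the same description applies to its own attackers.

Different searches do not interfere in the limit. Let $j$ attack at time $s$, and let $r\ne s$. Then $\mathbf e_j(r)$ falls in any prescribed ball of radius $O(\varepsilon_r)$ with probability $o(1)$. For $r<s$ this holds because $\varepsilon_r=o(\varepsilon_s)$, and for $r>s$ because the additional contrasts are unconstrained.

Hence distinct targets searched at a time $r$ are, with probability tending to one, much farther than $\varepsilon_r$ apart in their contrasts. None of them is attacked at time $r$ by an alternative already discovered. Moreover, each searched region has probability $O(1/k)$, and any two overlap in probability $o(1/k)$. Conditioning on earlier searches therefore leaves the Poisson limits unchanged.

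The depth of the exploration is at most $T$, and the offspring intensities have bounded total mass for $h\ge1$. So the exploration converges to the corresponding finite Poisson branching process. The probability that $k$ survives round $T$ thus tends to $q_T(1)$, where $q_{n_0-1}\equiv1$ and
$$q_t(h)=\exp\Big(-\sum_{s=n_0}^t\int_h^\infty\kappa_s(h,h')\,q_{s-1}(h')\,dh'\Big).$$
Both the kernel and the domain of integration shrink as $h$ increases. Hence $q_t(h)$ is nondecreasing in $h$, and it is clearly nonincreasing in $t$. It follows that
$$q_T(1)\le\exp\Big(-q_T(1)\sum_{s=n_0}^T\int_1^\infty\kappa_s(1,h')\,dh'\Big).\tag{12}$$

Substitute $h'=1+z/\sqrt s$ with $0\le z\le1$. Since $(1+2z/\sqrt s)^{(s-1)/2}\ge e^{z\sqrt s-2}$, Stirling's formula gives
$$\int_1^\infty\kappa_s(1,h')\,dh'\ge c'\alpha\,\frac{(s/2)^{(s-1)/2}e^{-s/2}}{\Gamma((s+1)/2)}\ge\frac{c'\alpha}{\sqrt s}.$$
The sum in (12) diverges with $T$, which forces $q_T(1)\to0$. Since $\limsup_k\mathrm{PCS}\le q_T(1)$ for every $T$, the proof is complete. ∎

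**Remark 3** The proof uses only that $ke^{-L}$ has a positive finite limit. It therefore also covers the version of KN++ with pairwise error rate $1-(1-\alpha)^{1/(k-1)}$.

## 5 CONCLUSION

For i.i.d. normal observations, finite-time validity does not require frozen variance estimates, but direct updating as in KN++ is invalid. At small pairwise error rates, which include all sufficiently large problems at a fixed confidence level, the exact price of updating is two degrees of freedom.

Our proof uses compactness and gives no numerical values for $\beta_0$, $d_0$ or $c_0$. Theorem 2 is likewise a limit statement and does not contradict the good performance reported for KN++ at practical sizes. Whether $d=2$ suffices for every $k$ and every $\alpha\le1/6$ remains open.
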